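# Nearest Neighbor Reordering of Random Points in a Cube Has Heavy-Tailed Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The neighbor correlation coefficient (*nCor*) of Zhang (2020) is analyzed along an optimal travelling salesman route but computed along the greedy nearest neighbor (NN) route. We determine the critical moment of the step lengths of that route. Let $N$ independent points have a density bounded above and away from zero on $[0,1]^M$, with $M\ge2$ fixed. A classical packing argument bounds the fraction of steps longer than $uN^{-1/M}$ by $Cu^{-M}$. We prove that this exponent cannot be improved. Almost surely, and simultaneously for all starting points, the $p$-th moment of the rescaled step lengths stays bounded for $0<p<M$ and tends to infinity for $p\ge M$. In particular, the sum of the squared steps in the unit square diverges. As a consequence, when the responses are the noise-free coordinates, the total error of *nCor* along the NN route is within a constant factor of the best ordering if and only if $M\ge3$.

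## Introduction

The strength of a relationship $y=f(\mathbf x)+e$, with $\mathbf x\in\mathbb R^M$, can be estimated by comparing responses at nearby sample points. Zhang (2020) arranges the sample along a short route in $\mathbf x$-space and defines *nCor* as the correlation of consecutive responses. Related coefficients are due to Chatterjee (2021) and Azadkia and Chatterjee (2021). Zhang's multivariate theory (Lemma 3 and Theorem 3 there) concerns the optimal route. The implementation (Algorithm 1 there) always moves to the nearest unvisited point, on the grounds that most steps of such a route are short. The error of *nCor* involves squared increments, however, so it also depends on the rare long steps.

For several other routes these steps are understood. For uniform points in the square, the number of long edges of the optimal tour has Gaussian decay (Rhee and Talagrand 1992). On worst-case points in the square, the sum of its squared edges can be of order $\log N$ and no larger (Bern and Eppstein 1993; Snyder and Steele 1995). Along a space-filling curve (Platzman and Bartholdi 1989), that sum is always bounded.

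For the NN route, the known upper bounds come from packing and apply to arbitrary point sets (Steele 1989; Aldous 2021; Frieze and Pegden 2024). On random points the route is longer than optimal by a constant factor (Frieze and Pegden 2016). Simulations of complete planar routes by Lipowski and Lipowska (2011) suggest a step-length density decaying roughly like $u^{-3}$, which would match the packing bound. To our knowledge, no lower bound of power-law type has been proved.

The closest theorem concerns a different structure. Holroyd, Pemantle, Peres, and Schramm (2009, Theorem 5) showed that the edges of the greedy (stable) matching of a Poisson process have infinite $M$-th moment. We borrow their plan: if that moment were finite, a local change of the sample would leave a point stranded. A matched pair can be deleted without disturbing the other pairs, whereas changing one point of a route can alter everything after it. The main work here is to construct a local change that preserves the rest of the route.

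For densities bounded above and away from zero on the cube, and fixed $M\ge2$, we obtain three results.

(i) Above every fixed scale there is a bounded range of scales that contributes at least a fixed amount to the $M$-th moment. This holds for all starting points, outside an event of exponentially small probability.

(ii) The rescaled steps have a bounded $p$-th moment exactly when $p<M$. For $M=2$ this confirms the simulated exponent in the sense of moments.

(iii) On noise-free coordinate responses, NN reordering gives *nCor* the best order of total error when $M\ge3$. It loses an unbounded factor when $M=2$.

The next two sections state the results for the route and for *nCor*, and a conclusion follows. All proofs are in the supplementary material at the end.

## Step lengths of the NN route

Throughout, $M\ge2$ and $b\ge1$ are fixed. The sample consists of the first $N$ terms of an i.i.d. sequence whose density on $[0,1]^M$ lies between $1/b$ and $b$. Almost surely all pairwise distances are distinct. We write $|\cdot|$ for the Euclidean norm, and $B$ and $\bar B$ for open and closed balls. Unless stated otherwise, constants $C$ depend only on $M$ and $b$.

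**Definition 1.** *An NN route of a finite set is an ordering $x_1,x_2,\dots$ in which $x_{k+1}$ is the point nearest to $x_k$ among those not yet listed. The sample has $N$ such routes, one for each starting point. Their step lengths and rescaled step lengths are*
$$\lambda_k=|x_{k+1}-x_k|,\qquad r_k=N^{1/M}\lambda_k,\qquad 1\le k<N .$$

### The packing bound

The following bound is known; see Aldous (2021, equation (3)).

**Lemma 1.** *An NN route of any finite subset of $[0,1]^M$ has at most $Ch^{-M}$ steps longer than $h$. Hence, for $0<p<M$ and $\rho>0$,*
$$\frac1N\sum_k r_k^p\le C_p,\qquad \frac1N\sum_k r_k^M\le C\log N,\qquad \frac1N\sum_{k:\,r_k>\rho}r_k^{M-1}\le \frac C\rho. \tag{1}$$

### Hiding a point from the route

Each step certifies that the ball $B(x_k,|x_{k+1}-x_k|)$ contains no later point. We want to uncover a given location by inserting points that break the nearby steps into shorter ones. The difficulty is that the inserted points must themselves avoid all earlier balls.

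Suppose every sample point swells into a ball of one common radius. The nearest later point remains the nearest. Each certified ball then shrinks by just enough to avoid the later swollen points, and those can be crossed by trails of tiny steps. To make this operation local, the swelling must taper off with distance. Lemma 2 compensates for the taper by shifting the point from which each step departs.

We work in rescaled units. For an integer $R\ge2^q$, put
$$q=6M+2,\quad \kappa=2^{-q}/q,\quad K=R^2,\quad \gamma=K^{-3M},\quad n_0=K^{M+1},$$
$$w(x)=\sqrt{R^2+|x|^2},\qquad \varphi(x)=\frac R{8q}\Big(\frac R{w(x)}\Big)^q .$$
The function $\varphi$ is the swelling radius.

**Lemma 2.** *Let $0<r=|x'-x|\le\kappa w(x)$. There is a point $c$ with $|c-x|<\varphi(x)$ and $|c-x'|<2r$ such that*
$$|c-v|-\varphi(v)>|c-x'|-\varphi(x')\qquad\text{whenever }|v-x|>r .$$

The next lemma supplies the trails. It needs $M\ge2$.

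**Lemma 3.** *Let $S$ and $Z$ be finite sets, let $A$ be an open ball, and let $v\in S\cap A$. Suppose that $\operatorname{dist}(c,A)<\operatorname{dist}(c,S)$. Then there are distinct points $t_1,\dots,t_m\in A\setminus(S\cup Z\cup\{c\})$ with the following property. In the sequence $c,t_1,\dots,t_m,v$, each term before $v$ has its successor as its unique nearest point among the later terms and $S$.*

**Definition 2.** *A pattern is a sequence $v_1,\dots,v_n\in\bar B(0,15K)$, with $0\le n\le n_0$ and mutual distances at least $\gamma$, together with a set $I\subseteq\{1,\dots,n-1\}$ such that, for $i\in I$ and $j>i+1$,*
$$|v_{i+1}-v_i|\le\kappa w(v_i),\qquad |v_j-v_i|\ge|v_{i+1}-v_i|+\gamma. \tag{2}$$
*The first inequality is required for every $i\in I$, including $i=n-1$.*

**Definition 3.** *A detour for a pattern consists of a ghost $g\in B(0,1)$ and, for each $i\in I$, a finite and possibly empty sequence of trail points in $B(0,3K)$, inserted between $v_i$ and $v_{i+1}$. All old and new points must be distinct. Each trail point, and each $v_i$ with $i\in I$, must be strictly nearer to its successor than to $g$ and to every other later term of the enlarged sequence.*

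**Lemma 4.** *There are $m_0\in\mathbb N$ and $\delta>0$, depending only on $M$ and $R$, with the following property. Every pattern has a detour with at most $m_0$ new points, ghost included, that remains a detour when each new point is moved by less than $\delta$.*

### The lower bound

If a wide range of scales carries little of the $M$-th moment, Lemma 4 applies at a positive fraction of all locations. Ghosts can then be hidden there until a very long step occurs. Lemma 1 allows too few such steps to account for all the ways of doing this, which gives the main result.

**Theorem 1.** *Let $\varepsilon=(\kappa/3)^M/10$. For every $u>0$ there are $\rho>u$ and $\eta>0$, depending only on $u,M,b$, such that the following holds for all large $N$. With probability at least $1-e^{-\eta N}$, every NN route of the sample satisfies*
$$\frac1N\sum_{k:\,u<r_k\le\rho}r_k^M\ \ge\ \varepsilon. \tag{3}$$

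**Theorem 2.** *Almost surely, the following hold for every choice of starting points, including choices that depend on the data.*

*(i) The moment $N^{-1}\sum_k r_k^p$ stays bounded if $0<p<M$ and tends to infinity if $p\ge M$. In particular,*
$$\min_{\text{starting points}}\ \sum_{k=1}^{N-1}\lambda_k^M\longrightarrow\infty. \tag{4}$$

*(ii) The empirical distributions of $r_1,\dots,r_{N-1}$ are tight. For $p>0$, each of their weak limit points has a finite $p$-th moment exactly when $p<M$.*

**Remark 1.** Part (ii) shows that the divergence is not due only to a few long steps at the end of the route. No limiting step-length distribution can have a tail probability of order $O(u^{-M}(\log u)^{-1-a})$ with $a>0$.

## Consequences for *nCor*

For an ordering with responses $y_1,\dots,y_N$, *nCor* is the sample correlation of $(y_1,\dots,y_{N-1})$ and $(y_2,\dots,y_N)$. Let $y^{(i)}$ be the $i$-th coordinate of $\mathbf x$. Each of these responses has coefficient of determination one, so the total error of the ordering is
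$$\mathcal E_N=\sum_{i=1}^M\big(1-nCor(\mathbf x,y^{(i)})\big).$$

**Theorem 3.** *Almost surely:*

*(i) The minimum of $\mathcal E_N$ over all orderings is of exact order $N^{-2/M}$, and sorting along the Hilbert curve attains this order.*

*(ii) If $M\ge3$, every NN route has $\mathcal E_N=O(N^{-2/M})$.*

*(iii) If $M=2$, then $N\mathcal E_N\to\infty$ uniformly over all NN routes.*

*Moreover, suppose that $\mathbf x$ is uniform on the square and the route starts at the first observation, as in Zhang's Algorithm 1. Then $N\,\mathbb E[1-nCor(\mathbf x,y)]\to\infty$ for every nonconstant noise-free linear response $y$.*

**Remark 2.** Theorem 3 limits the robustness of *nCor* to non-optimal reordering, but does not contradict its consistency. By (1), the factor lost when $M=2$ is at most of order $\log N$. The loss is therefore smaller than the usual $N^{-1/2}$ sampling error of noisy data.

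## Conclusion

For random points with a density bounded above and away from zero on a cube, the worst-case packing bound gives the true critical moment of the NN route. No choice of starting point avoids this. Our proof gives no rate in (4) and no tail lower bound at every individual scale. We expect the sum in (4) to have order $\log N$, and leave this open.

## Supplementary material

### Proof of Lemma 1

If $k<j$, then $|x_j-x_k|\ge\lambda_k$. The steps longer than $h$ therefore start at points that are pairwise more than $h$ apart. There are no such steps if $h\ge\sqrt M$. Otherwise, comparing volumes of disjoint balls of radius $h/2$ bounds their number by $Ch^{-M}$.

Thus at most $\min(N,CNu^{-M})$ steps have $r_k>u$, and every $r_k$ is at most $\sqrt M N^{1/M}$. Summing over dyadic ranges gives (1). ∎

### Proof of Lemma 2

Differentiation gives
$$|\nabla\varphi|\le q\varphi/w\le\tfrac18,\qquad \nabla^2\varphi\preceq q(q+2)\,\varphi\, w^{-2}\,\mathrm{Id}.$$
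Put $\beta=q\varphi(x)/w(x)\le1/8$ and $D=\bar B(x,r)$. Since $w$ is 1-Lipschitz, $w\ge(1-\kappa)w(x)$ on $D$. Also $(1-\kappa)^{-q-2}\le2$. Hence, on $D$,
$$|\nabla\varphi|\le2\beta,\qquad \nabla^2\varphi\preceq H\,\mathrm{Id},\qquad H:=2(q+2)\beta/w(x).$$

Let $\psi=\nabla\varphi(x')$. The map $\ell\mapsto|(1-2\beta)(x'-x)+\ell\psi|$ is a contraction of $[0,\infty)$. Its fixed point satisfies $\ell\le r+\ell/4$, so $\ell<2r$. Define $c$ by
$$x'-c=(1-2\beta)(x'-x)+\ell\psi .$$
Then $|c-x'|=\ell$ and $|c-x|\le2\beta r+2\beta\ell\le6\beta r$. Since $6\beta r<r$, the point $c$ is interior to $D$. Since $6\beta r\le6q\kappa\varphi(x)$, we also have $|c-x|<\varphi(x)$.

Let $v\in\partial D$ and $h=v-x'$. Then $2h\cdot(x'-x)=-|h|^2$, and so
$$|v-c|^2=\ell^2+2\ell\,\psi\cdot h+2\beta|h|^2 .$$
The difference $\Delta=\varphi(v)-\varphi(x')$ satisfies $\Delta\le\psi\cdot h+H|h|^2/2$ and $|\Delta|\le2\beta|h|$. Moreover, $\ell H\le4(q+2)\kappa\beta\le\beta$ and $4\beta^2\le\beta$. Therefore
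$$(\ell+\Delta)^2\le\ell^2+2\ell\,\psi\cdot h+(\ell H+4\beta^2)|h|^2\le|v-c|^2 .$$
This gives $|c-v|-\varphi(v)\ge\ell-\varphi(x')$ on $\partial D$. Along every ray from $c$, the left side increases at rate at least $7/8$. The inequality therefore holds strictly outside $D$. ∎

### Proof of Lemma 3

The hypothesis implies $c\notin S$. Put $Y=(S\cup Z\cup\{c\})\setminus\{v\}$. The set $\{t\in A:|t-c|<\operatorname{dist}(c,S)\}$ is nonempty and open. As $M\ge2$, it contains a point $t$ lying on no line through $v$ and a point of $Y$.

The segment $[t,v]$ lies in $A$ and has positive distance from $Y$. Divide it into equal pieces shorter than that distance. Among the division points, endpoints included, let $t_1$ be the one nearest to $c$, breaking a tie toward $v$. Then $|t_1-c|<\operatorname{dist}(c,S)$, so $t_1\ne v$. Let $t_2,\dots,t_m$ be the division points strictly between $t_1$ and $v$, in order.

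The choice of $t_1$ gives the required property at $c$. The spacing gives it at each $t_i$. ∎

### Proof of Lemma 4

Since $q\ge14$ and $R\ge2^q$, we have
$$\varphi<R\ \text{ everywhere},\qquad \varphi>6\kappa R\ \text{ on }\bar B(0,R),\qquad \varphi<\gamma\ \text{ outside }B(0,K/2). \tag{5}$$
Fix a pattern. In this proof write $r_i=|v_{i+1}-v_i|$. Put $a_j=\varphi(v_j)$ if $|v_j|<2K$, and $a_j=0$ otherwise. The balls $A_j=B(v_j,a_j)$, some of which may be empty, lie in $B(0,3K)$.

**Step 1: departure points.** For each $i\in I$ we find $c_i\in A_i\cup\{v_i\}$ with $|c_i-v_{i+1}|<2r_i$ and
$$|c_i-v_j|-a_j>d_i:=|c_i-v_{i+1}|-a_{i+1}\qquad(j>i+1). \tag{6}$$

Suppose $|v_i|\le K$. Then $|v_{i+1}|<2K$ by (2), so $a_i=\varphi(v_i)$ and $a_{i+1}=\varphi(v_{i+1})$. Since $a_j\le\varphi(v_j)$ for every $j$, Lemma 2 supplies $c_i$. All the inequalities are strict, so we may perturb these $c_i$ to be distinct from one another and from all the $v_j$.

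Suppose $|v_i|>K$. Take $c_i=v_i$, so that $d_i\le r_i$. If $|v_j|\ge K/2$, then $a_j<\gamma$, and (6) follows from (2). If $|v_j|<K/2$, then
$$|v_i-v_j|-a_j>|v_i|/2-R>2\kappa|v_i|\ge r_i .$$

**Step 2: the ghost.** Choose $g\in B(0,1)$ distinct from all the $v_j$ and $c_i$. We claim that
$$|c_i-g|>d_i\qquad(i\in I). \tag{7}$$
By (2), $r_i\le2\kappa w(v_{i+1})\le3\kappa\max(R,|v_{i+1}|)$. If $|v_{i+1}|\le R$, then (5) gives $d_i<6\kappa R-\varphi(v_{i+1})<0$. Otherwise,
$$|c_i-g|\ge|v_{i+1}|-1-2r_i>2r_i>d_i .$$

**Step 3: the trails.** Treat the indices $i\in I$ in decreasing order. The points inserted for index $i$ will lie in $A_i\cup A_{i+1}$. In each use of Lemma 3, let $Z$ consist of all the $v_j$ and $c_j$.

At index $i$, let $S$ consist of $g$, the $v_j$ with $j>i$, and the points inserted so far. Those inserted points lie in $\bigcup_{j>i}A_j$, and $c_i\notin S$.

If $a_{i+1}=0$, then $|v_i|>K$, so $c_i=v_i$ and $d_i=r_i$. By (6) and (7), $v_{i+1}$ is already the unique point of $S$ nearest to $v_i$. Insert nothing.

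If $a_{i+1}>0$, then $\operatorname{dist}(c_i,A_{i+1})=\max(d_i,0)$. Every point of $S$ is at distance greater than $d_i$ from $c_i$. For points of $A_{i+1}$ this holds because that ball is open, and for the others it follows from (6) and (7). As $c_i\notin S$, Lemma 3 gives a trail in $A_{i+1}$ leading from $c_i$ to $v_{i+1}$.

When $c_i=v_i$, insert this trail. When $c_i\ne v_i$, add the trail and $c_i$ to $S$, and apply Lemma 3 again with $(c,v,A)=(v_i,c_i,A_i)$. This is allowed because $\operatorname{dist}(v_i,A_i)=0$ and $v_i\notin S$. Insert the second trail, then $c_i$, then the first trail.

Insertions for smaller indices come earlier in the sequence, so they do not affect the conditions already obtained. The result is a detour.

**Step 4: uniformity.** Being a detour is expressed by finitely many strict inequalities. Each detour therefore survives all sufficiently small simultaneous moves of the pattern points and the new points. There are finitely many pairs $(n,I)$, and for each pair the patterns form a compact set. A finite subcover gives $m_0$ and $\delta$. ∎

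### Proof of Theorem 1

Rescale the cube to $\Lambda=[0,N^{1/M}]^M$, so that the steps have lengths $r_k$. Let $\nu$ be $N$ times the law of a rescaled sample point. It has total mass $N$ and density between $1/b$ and $b$.

Let $\mu$ be the measure on finite subsets of $\Lambda$ that is induced by $\nu^{\otimes n}/n!$ on the $n$-point sets. Then $e^{-N}\mu$ is the law of a Poisson process with intensity $\nu$. For any event $E$ consisting of $N$-point sets, the sample satisfies
$$\mathbb P(E)=N!\,N^{-N}\mu(E)\le e\sqrt N\,e^{-N}\mu(E). \tag{8}$$
Fix $R>u/\kappa$, large in terms of $M$ and $b$. We choose $\rho\ge K$ at the end.

**Step 1: regular sites.** A *site* is a point $z\in\mathbb Z^M$ with $\bar B(z,15K)\subset\Lambda$. There are $(1-o(1))N$ sites, and at most $N$. Call $z$ *regular* if this ball contains at most $n_0$ sample points and
$$\big||x-v|-|x-v'|\big|\ge\gamma$$
for all $x,v,v'$ among them with $v\ne v'$. The case $x=v'$ is included.

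Under the Poisson law, first-moment bounds show that a site is irregular with probability at most
$$C\big(K^M/n_0+K^M\gamma^M+K^{3M-1}\gamma\big)\le C/K\le1/20 .$$
Sites congruent modulo $31K$ have disjoint balls, so their regularity events are independent. Apply Hoeffding's inequality in each residue class and then use (8). Outside an event of probability exponentially small in $N$, the sample has at most $N/10$ irregular sites.

Let $E$ be the set of samples $\omega$ that have distinct pairwise distances, at most $N/10$ irregular sites, and an NN route violating (3). It remains to bound $\mu(E)$. In Steps 2 and 3, fix $\omega\in E$ and such a route. Its *balls* are $D_k=\bar B(x_k,r_k)$ for $k<N$, and $D_N=\mathbb R^M$, which we regard as having infinite radius. We use the same convention for other routes.

**Step 2: calm sites.** Put $W_z=B(z,3K)$. Call a site $z$ *calm* if

(a) every step with $r_k\le\rho$ satisfies $r_k\le\kappa w(x_k-z)$, and

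(b) no step with $r_k>\rho$ has $\partial D_k\cap W_z\ne\emptyset$.

A step that violates (a) at $z$ has $r_k>\kappa R>u$ and $|x_k-z|<r_k/\kappa$. It does so at no more than $(3r_k/\kappa)^M$ sites. Since (3) fails, at most $(3/\kappa)^M\varepsilon N=N/10$ sites violate (a).

A step with $r_k>\rho\ge K$ violates (b) at no more than $CKr_k^{M-1}$ sites. By (1), at most $CKN/\rho$ sites violate (b). This is at most $N/10$ once $\rho$ is large.

Thus, for large $N$, at least $N/2$ sites are both regular and calm. Some residue class modulo $31K$ contains at least $\alpha N$ of them, where $\alpha=(31K)^{-M}/2$. Fix such a class and call its regular, calm sites *usable*.

**Step 3: simultaneous detours.** For a usable site $z$, let $\tau(z)$ be the first $k$ with $W_z\subset D_k$. This inclusion forces the radius to be at least $|x_k-z|+3K>w(x_k-z)$. By (a), $D_{\tau(z)}$ has radius greater than $\rho$.

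Call step $k$ *active at $z$* if $k<\tau(z)$ and $D_k$ meets $W_z$. Then $\partial D_k$ meets $W_z$, so (b) gives $r_k\le\rho$, and (a) gives
$$r_k\le\kappa w(x_k-z)\le\kappa(R+3K+r_k).$$
Hence $r_k<K$, and both ends of the step lie in $B(z,5K)$.

List the points of $\omega\cap\bar B(z,15K)$ in route order, translate them by $-z$, and let $I$ index the active steps. This is a pattern. Indeed, the first inequality in (2) was just shown, and the remaining conditions follow from regularity and the NN rule.

Choose any $s$ usable sites and a detour at each, translated back. Let $T$ be the set of all trail points and $G$ the set of ghosts. No step is active at two usable sites, so all the insertions can be made together.

We claim that the resulting sequence is an NN route of $\omega\cup T$, and that the first of its balls to contain the ghost at $z$ is $D_{\tau(z)}$. Its steps are of two kinds.

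- *A step that is part or all of a formerly active step at a chosen site $z$.* Both ends lie in $B(z,5K)$, so its ball lies in $B(z,15K)$. That region contains no new point from another site. By Definition 3, the ball contains no ghost and no later point other than the successor.
- *An old step $k$ that is active at no chosen site.* Its ball contains no later point of $\omega$ other than the successor. For each chosen $z$, either $k<\tau(z)$ and $D_k$ misses $W_z$, or $k\ge\tau(z)$ and all trail points at $z$ have already been visited.

Finally, $D_{\tau(z)}$ remains a ball of the new route, because steps longer than $\rho$ are never active. It contains $W_z$, and the two cases show that no earlier ball contains the ghost at $z$. This proves the claim.

**Step 4: counting insertions.** With $m_0$ and $\delta$ from Lemma 4, put
$$m=n_0+m_0,\qquad \theta=\min\{1,\operatorname{vol}B(0,\delta)/b\}^{m_0},\qquad s=\lfloor\alpha\theta\,2^{-m-3}N\rfloor .$$
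None of these quantities depends on $\rho$. Call a triple $(\omega,T,G)$ of disjoint finite subsets of $\Lambda$ *admissible* if:

1. $|\omega|=N$, $|G|=s$ and $|T|+|G|\le N$;
2. for some NN route of $\omega\cup T$, the first ball containing each point of $G$ has radius greater than $\rho$;
3. the points of $\omega\cup T$ within distance $4K$ of $G$ include all of $T$ and number at most $sm$.

These conditions are measurable. Let $V$ be the $\mu^{\otimes3}$-measure of the admissible triples.

Fix $\omega\in E$, choose $s$ usable sites, and take the detours of Lemma 4 there. Let each new point range over its $\delta$-ball. These balls are disjoint, since the new points remain distinct under all such moves. By Step 3, every triple so obtained is admissible.

The resulting pairs $(T,G)$ have $\mu^{\otimes2}$-measure at least $\theta^s$. Different sets of sites give disjoint families, because $G$ determines the sites. Consequently
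$$V\ge\mu(E)\binom{\lceil\alpha N\rceil}{s}\theta^s\ge\mu(E)\Big(\frac{\alpha\theta N}{s}\Big)^s\ge\mu(E)\,2^{(m+3)s}. \tag{9}$$

**Step 5: counting decompositions.** The definition of $\mu$ and the multinomial formula give
$$V=\int\#\{\text{admissible }(\omega,T,G):\ \omega\cup T\cup G=\xi\}\,\mu(d\xi).$$
We may assume that $|\xi|\le2N$ and that $\xi$ has distinct pairwise distances.

Given an admissible decomposition, take a route as in condition 2. Let $i_k$ be the number of points of $G$ first covered by its $k$-th ball. The $i_k$ sum to $s$. By condition 2 and the first assertion of Lemma 1, at most
$$t=\lceil CN\rho^{-M}\rceil+1$$
of them are nonzero. We take $\rho$ and $N$ large enough that $t\le N$. There are then at most $\binom{2N}{t}2^{s+t}$ possible sequences $(i_k)$.

The starting point and $(i_k)$ determine $G$. At the $k$-th point of the route, discard the $i_k$ nearest remaining points of $\xi$, then move to the next nearest if one remains. The discarded points are exactly $G$. Once $G$ is known, condition 3 leaves at most $2^{sm}$ choices for $T$.

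Since $\mu$ has total mass $e^N$,
$$V\le e^N\cdot2N\binom{2N}{t}2^{t+(m+1)s}. \tag{10}$$
Combining (8), (9) and (10) gives
$$\mathbb P(E)\le2eN^{3/2}\,(4eN/t)^t\,4^{-s}.$$

As $N\to\infty$, the ratio $s/N$ tends to a positive limit that does not depend on $\rho$, while $t/N\to C\rho^{-M}$. We can therefore fix $\rho$ so large that $(4eN/t)^t\le2^s$ for all large $N$. Then $\mathbb P(E)\le2eN^{3/2}2^{-s}$. Together with Step 1, this proves the theorem. ∎

### Proof of Theorem 2

Set $u_0=1$, and let $u_{j+1}$ be the value of $\rho$ that Theorem 1 gives for $u=u_j$. The ranges $(u_j,u_{j+1}]$ are disjoint. By the Borel–Cantelli lemma, almost surely, for each $J$ and all large $N$, every NN route satisfies
$$\frac1N\sum_k\min(r_k,u_J)^M\ge J\varepsilon. \tag{11}$$
This proves (i) for $p=M$. Hölder's inequality gives the case $p>M$, and Lemma 1 gives the case $p<M$.

Lemma 1 also gives tightness, and shows that every limit point has finite moments of all orders below $M$. The function $\min(r,u_J)^M$ is bounded and continuous, so (11) passes to weak limits. Every limit point therefore has $M$-th moment at least $J\varepsilon$ for all $J$. ∎

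### Proof of Theorem 3

Let $\sigma'$ and $\sigma''$ be the empirical standard deviations of $(y_1,\dots,y_{N-1})$ and $(y_2,\dots,y_N)$. Expanding the empirical variance of the differences gives
$$2\sigma'\sigma''(1-nCor)=\frac{\sum_k(y_{k+1}-y_k)^2}{N-1}-\frac{(y_N-y_1)^2}{(N-1)^2}-(\sigma'-\sigma'')^2. \tag{12}$$

For a bounded response, $|\sigma'^2-\sigma''^2|=O(1/N)$, since each sequence omits only one observation. For a coordinate response, both standard deviations converge almost surely to the same positive limit, uniformly over orderings. The last two terms of (12) are then $O(N^{-2})$. Summing over the coordinates shows that, almost surely, for large $N$ and all orderings,
$$\frac1{CN}\sum_k\lambda_k^2-\frac C{N^2}\ \le\ \mathcal E_N\ \le\ \frac CN\sum_k\lambda_k^2. \tag{13}$$

By Beardwood, Halton, and Hammersley (1959), the length of the shortest path through the sample, divided by $N^{1-1/M}$, converges almost surely to a positive constant. The Cauchy–Schwarz inequality then gives $\sum_k\lambda_k^2\ge N^{1-2/M}/C$ for all orderings and large $N$.

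The Hilbert curve maps $[0,1]$ onto the cube and is Hölder continuous with exponent $1/M$. Sorting the points by chosen preimages therefore gives $\sum_k\lambda_k^M\le C$, and so $\sum_k\lambda_k^2\le CN^{1-2/M}$. With (13), this proves (i).

Part (ii) follows from (13) and (1) with $p=2$. Part (iii) follows from (13) and (4).

For the last assertion, let $y=a\cdot\mathbf x+a_0$ with $a\ne0$, and allow $C$ to depend on $a$. We always have $\sigma'\sigma''\le C$, $1-nCor\ge0$ and $(\sigma'-\sigma'')^2\le|\sigma'^2-\sigma''^2|\le C/N$. Hence (12) gives
$$N(1-nCor)\ge C^{-1}\sum_k\big(a\cdot(x_{k+1}-x_k)\big)^2-C .$$
The law of the route is invariant under the symmetries of the square. The matrix $\mathbb E\sum_k(x_{k+1}-x_k)(x_{k+1}-x_k)^{\top}$ is therefore a multiple of the identity. So the last sum has expectation $\tfrac12|a|^2\,\mathbb E\sum_k\lambda_k^2$, which tends to infinity by (4) and Fatou's lemma. ∎
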